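# Keeping Up with the Crowd: Incentive-Compatible Online Learning of Means, Medians, and Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an online learner whose experts compete for influence can keep them truthful while predicting as well as both the best expert and the crowd. For forward-looking experts, the answer depends on how the crowd's forecast is formed. If it is the average of the reports, linear regret is unavoidable, even when small misreports are tolerated. The same holds for every continuous monotone aggregation rule other than Moulin's generalized medians. Conversely, we give a strictly incentive-compatible algorithm with regret $\tilde O(T^{2/3})$ against any finite set of generalized medians. The exponent is optimal. For committees that forecast by their median and share influence equally, we give a complete classification. The optimal regret is $\Theta(\sqrt T)$ if no expert sits on two multi-member committees of different sizes, and $\tilde\Theta(T^{2/3})$ otherwise. Thus a truthful learner can choose the members of a panel at the classical rate, but cannot choose its size at that rate.

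## 1 Introduction

A learner must forecast $T$ binary events with the help of $K$ experts. Freeman, Pennock, Podimata, and Vaughan [5] observed that such experts often care about their influence on the learner and may distort their reports to increase it. They asked for algorithms that reward honesty and have no regret to the best expert.

But is the best expert the right standard? One reason to consult many forecasters is that their average or median can be more accurate than any of them. The aggregating algorithms of [5] beat the best expert in simulations, and the authors wonder whether one of them, WSU-Aggr, competes with the best fixed mixture. They also show that gradient descent, the usual way to learn a mixture, can be manipulated. We ask a more basic question: *which aggregates of the reports can a truthful learner compete with at all?*

Without incentives, any aggregate can be treated as one more expert. Myopic experts, who care only about the next round, pose no obstacle either, since delaying every update by one round removes their reason to lie. We therefore consider the forward-looking experts of [5]. For them, adding aggregates to the benchmark produces three regimes. Below, $M$ counts the experts and aggregates together.

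| Benchmark, in addition to the experts | Regret under incentive compatibility |
|---|---|
| One generalized median, or the medians of committees of one size | $O(\sqrt{MT\ln M})$ (Theorem 4.1) |
| Any finite set of generalized medians | $\tilde O(T^{2/3})$ (Theorem 5.1), tight for overlapping committees of different sizes (Theorem 5.2) |
| Any other continuous monotone rule, such as the mean | $\Omega(T)$ (Theorems 3.1 and 3.2) |

The results hold for every continuous strictly proper loss. The last row assumes that influence reflects which forecast is used, as it does in [5].

Both lower bounds rest on one construction. We build a miscalibrated but informative expert whom every truthful algorithm must treat at least as well as a calibrated expert with a constant forecast. The middle regime comes from sabotage. An expert prefers a small committee, where his share is large, and so he gains by spoiling the forecasts of a larger one. We deter this by occasionally granting an expert sole control until the data refute him.

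**Related Work.** Roughgarden and Schrijvers [18] studied selfish experts who value unnormalized weights. We use the normalized influence and the forward-looking incentive constraint of [5]. Frongillo et al. [6] obtained no regret for forward-looking experts under approximate truthfulness. Closest to our work, Komiyama, Mehta, and Mortazavi [9] obtained exact truthfulness with regret $O(\sqrt{TK}\log T)$, building on the event lotteries of Witkowski et al. [21]. These guarantees are against the best single expert. Sadeghi and Fazel [19] select a fixed number of strategic experts under modular or submodular utilities. Pooling weights can be learned when experts do not compete for them [8, 16], and the choice of a panel's size has been studied empirically [12].

Generalized medians characterize strategyproof voting with single-peaked preferences [14, 2]. Voters there care about the aggregate, whereas our experts care only about their share in it. Comparisons of forecasters under all proper scores appear in [20, 4, 10]. Our construction is such a comparison, and it uses the equal-revenue distribution familiar from auction theory.

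Our algorithms borrow per-round lotteries from [21, 9], the wagering mechanism of [11], and the idea of stabilizing an insensitive mechanism with a strictly truthful one [13, 17]. One analysis uses the lazy coupling of [7]. The rates $\sqrt T$, $T^{2/3}$, and $T$ also arise in partial monitoring [1]. Here they arise under full information.

## 2 Model and Preliminaries

There are $K\ge2$ experts. A *rule* is a map $A:[0,1]^K\to[0,1]$. The learner has a *menu* $\Theta$ of options. Option $\theta$ consists of a rule $A_\theta$ and a probability vector $u(\theta)$ of influence shares. The menu contains each expert $i$ as an option, with $A_i(\mathbf p)=p_i$ and $u_i(i)=1$.

In round $t$ the learner picks an option $\theta_t$, possibly at random, based on earlier rounds. The experts, who hold beliefs $b_{i,t}$, report $\mathbf p_t\in[0,1]^K$. The learner predicts $A_{\theta_t}(\mathbf p_t)$, and the outcome $r_t\in\{0,1\}$ is revealed. Expert $i$'s *influence* is $\pi_{i,t}=\mathbb E[u_i(\theta_t)]$. The expectation is over the learner's coins, so $\pi_{i,t}$ is a function of earlier reports and outcomes.

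Three menus are of particular interest. The first two are the settings of [5].

* *Selection:* $\Theta=[K]$.
* *Linear pooling:* $\Theta$ is the simplex, $A_\theta(\mathbf p)=\sum_i\theta_ip_i$, and $u(\theta)=\theta$.
* *Committee menus:* $\Theta$ is a family of odd-sized subsets of $[K]$ that includes the singletons. A committee predicts the median of its members' reports, and its members have equal shares.

The loss $\ell:[0,1]\times\{0,1\}\to[0,1]$ is continuous and strictly proper. For any function $F(x,r)$, write $F(x\mid b)=bF(x,1)+(1-b)F(x,0)$. Strict properness means that $\ell(x\mid b)>\ell(b\mid b)$ for $x\ne b$.

Let $\ell_{\theta,t}=\ell(A_\theta(\mathbf p_t),r_t)$. The regret against a rule $A$ is
$$R(A)=\sup_{(\mathbf p_t,r_t)_{t\le T}}\ \mathbb E\sum_{t=1}^T\big(\ell_{\theta_t,t}-\ell(A(\mathbf p_t),r_t)\big).$$
We write $R_i=R(A_i)$ and $R=\sup_\theta R(A_\theta)$.

**Definition 2.1 (Incentive Compatibility for Forward-Looking Experts [5]).** Fix an expert $i$, rounds $s<t^f\le T$, and a history before round $s$. Fix also $i$'s beliefs and the others' reports in rounds $s,\dots,t^f-1$, and draw the outcomes of these rounds independently from $i$'s beliefs. An algorithm is *incentive-compatible* (IC) if, for all such choices, truthful reports in these rounds maximize $\mathbb E[\pi_{i,t^f}]$. It is *strictly* IC if they are the only maximizer.

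To verify the definition, it suffices to consider a misreport in round $s$ followed by truthful reports. Several misreports can then be undone one at a time, starting from the last.

**Definition 2.2 (Generalized Median).** A rule $A$ is a *generalized median* if every slice $x\mapsto A(x,\mathbf p_{-i})$ is a *clip*, that is, a map $x\mapsto\max\{\alpha,\min\{x,\beta\}\}$ with $\alpha\le\beta$.

These are exactly the rules built from reports and constants using $\min$ and $\max$, as in [14]. Clips are closed under both operations, which gives one direction. The other follows by induction from $A(\mathbf p)=\max\{A(0,\mathbf p_{-i}),\min\{p_i,A(1,\mathbf p_{-i})\}\}$.

Let $\psi(x)=\ell(x,0)-\ell(x,1)\in[-1,1]$.

**Lemma 2.1.** *The function $\psi$ is strictly increasing. For all $x<x'$ there is $\xi\in(x,x')$ such that*
$$\ell(x'\mid b)-\ell(x\mid b)=(\xi-b)\big(\psi(x')-\psi(x)\big)\quad\text{for all }b.\tag{1}$$
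*Moreover, suppose that an expert with belief $b$ reports $x$. Let $d=\ell(x\mid b)-\ell(b\mid b)$, and let $d_\theta$ be the resulting change in the expected loss of option $\theta$. If $A_\theta$ is a generalized median, then $0\le d_\theta\le d$.*

*Proof.* The left side of (1) is affine in $b$ with slope $\psi(x)-\psi(x')$. It is positive at $b=x$ and negative at $b=x'$. This proves the first two claims.

For the last claim, suppose $x>b$, the other case being symmetric. By (1), $\ell(\cdot\mid b)$ increases on $[b,1]$. A clip $a$ satisfies either $a(b)=a(x)$ or $b\le a(b)<a(x)\le x$, and the claim follows in both cases. ∎

## 3 Means and Other Non-Median Rules

In this section we show that generalized medians are the only continuous monotone rules that can be added to the benchmark. Some link between influence and prediction is needed, since otherwise the learner could reward one expert while listening to another.

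Call a menu *faithful* if $\Theta$ is a compact metric space, the maps $(\theta,\mathbf p)\mapsto A_\theta(\mathbf p)$ and $u$ are continuous, and $u_i(\theta)=1$ holds exactly when $A_\theta=A_i$. All three menus above are faithful.

**Theorem 3.1.** *Fix a faithful menu and a continuous, coordinatewise nondecreasing rule $A$ that is not a generalized median. There are an expert $i$ and constants $c,C>0$ such that, for every $T$, every IC algorithm satisfies*
$$R(A)+C R_i\ge cT.$$

The proof uses the following distribution. Given *rungs* $0<q=x_0<\dots<x_m\le1$, the *ladder from $q$* is the law of a pair $(x,r)$ in which $x$ is a rung and
$$\Pr[x\ge x_k]=q/x_k,\qquad \Pr[r=1]=q,\qquad r=1\ \text{only if}\ x=x_m.$$
Conditional on $x\ge x_k$, the outcome is $\mathrm{Bern}(x_k)$. Telescoping over the rungs therefore gives, for every function $F$,
$$\mathbb E\,F(x,r)=F(q\mid q)+\sum_{k=1}^m\frac q{x_k}\big(F(x_k\mid x_k)-F(x_{k-1}\mid x_k)\big).\tag{2}$$
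The *mesh* is the largest gap between consecutive rungs. By (1) and (2),
$$\ell(q\mid q)-2\cdot\text{mesh}\ \le\ \mathbb E\,\ell(x,r)\ \le\ \ell(q\mid q).\tag{3}$$

An *environment* is a finitely supported law of $(\mathbf p,r)$. It is *calibrated for $i$* if $r\sim\mathrm{Bern}(p_i)$ given $\mathbf p$. To *refine* such an environment, take some of the mass at one profile $(q,\mathbf p_{-i})$. On that mass, draw $(p_i,r)$ from a ladder from $q$ instead of from $\{q\}\times\mathrm{Bern}(q)$.

**Lemma 3.1.** *Let $\mu$ be calibrated for $i$, and let $\mu'$ refine it. Fix an IC algorithm, rounds $s\le t^f$, and a history before $s$. Then $\mathbb E[\pi_{i,t^f}]$ is at least as large when rounds $s,\dots,t^f-1$ are i.i.d. from $\mu'$ as when they are i.i.d. from $\mu$.*

*Proof.* Change the rounds from $\mu$ to $\mu'$ in chronological order. When round $t$ is changed, all later rounds still have law $\mu$. Condition on the earlier rounds, and let $F(x,r)$ be the expectation of $\pi_{i,t^f}$ when round $t$ is $((x,\mathbf p_{-i}),r)$.

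Conditional on the later report profiles, the later outcomes are independent draws from $i$'s reports. Definition 2.1, averaged over those profiles, gives $F(b\mid b)\ge F(x\mid b)$ for all $b$ and $x$. Every summand in (2) is then nonnegative, so the change cannot lower the expectation. ∎

Three rungs already settle the question for the average of two experts.

**Example 3.1.** Consider linear pooling with quadratic loss and $K=2$. Expert 2 always reports $0$. Under $\mu$, expert 1 reports $1/4$ and is calibrated. Under its refinement $\mu'$, the pair $(p_1,r)$ equals $(\frac14,0)$, $(\frac12,0)$, or $(1,1)$, with probabilities $\frac12,\frac14,\frac14$.

Under $\mu$, putting weight $z$ on expert 2 costs $z^2/16$ relative to expert 1. Hence the time average of $\mathbb Ez$ is at most $4\sqrt{R_1/T}$. By Lemma 3.1, the same bound holds under $\mu'$. There, weight $z$ has expected loss
$$\tfrac3{32}(1-z)^2+\tfrac14z^2\ \ge\ \tfrac{12}{128}-\tfrac3{16}z,$$
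while the simple average has expected loss $\frac{11}{128}$. Every IC algorithm therefore satisfies
$$R(\text{average})\ge\frac T{128}-\frac34\sqrt{TR_1}.$$

Every rule covered by the theorem beats some expert on a suitable ladder.

**Lemma 3.2.** *Let $A$ be as in Theorem 3.1. After possibly exchanging the names of the outcomes, there are a slice $a(x)=A(x,\mathbf p_{-i})$ and a ladder with $\mathbb E[\ell(x,r)-\ell(a(x),r)]>0$.*

*Proof.* Take a slice $a$ that is not a clip. Its set of fixed points is closed and nonempty. Suppose $a$ were locally constant off this set. It would then be constant on each complementary interval, so no such interval could have two fixed endpoints. The fixed points would form an interval, and $a$ would be a clip.

Hence some interval $[y,z]$ has no fixed point and satisfies $a(y)<a(z)$. Exchanging the outcomes if necessary, assume $a(x)<x$ on it. Let $x^*$ be the largest fixed point below $y$, so that $x^*\le a(x)<x$ on $(x^*,z]$. Put
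$$g=\big(\psi(a(z))-\psi(a(y))\big)\min_{x\in[y,z]}(x-a(x))>0.$$
Choose $q\in(x^*,y)$ with $\psi(q)-\psi(x^*)\le g/4$. Take a ladder from $q$ to $z$ that has $y$ as a rung and mesh at most $qg/8$. By (3), $\mathbb E\ell(x,r)\ge\ell(q\mid q)-qg/4$.

Now apply (2) to $F(x,r)=\ell(a(x),r)$. By (1), the leading term is at most $\ell(q\mid q)+qg/4$, and the $k$th summand is at most
$$\frac q{x_k}\big(a(x_k)-x_k\big)\big(\psi(a(x_k))-\psi(a(x_{k-1}))\big)\le0.$$
The summands with $x_k>y$ total at most $-qg$. Thus $\mathbb E\ell(a(x),r)\le\ell(q\mid q)-3qg/4$. ∎

*Proof of Theorem 3.1.* Take $i$, $\mathbf p_{-i}$, and the ladder from $q$ given by Lemma 3.2. Denote the positive expectation in that lemma by $8\kappa\le1$.

The options with $\max_{\mathbf p,r}|\ell(A_\theta(\mathbf p),r)-\ell(p_i,r)|\ge\kappa$ form a compact set on which $u_i<1$. So $u_i\le1-\alpha$ on this set for some $\alpha\in(0,1]$. Consequently, for all $\theta,\mathbf p,r$,
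$$\ell(A_\theta(\mathbf p),r)\ge\ell(p_i,r)-\kappa-\frac{1-u_i(\theta)}\alpha.\tag{4}$$

Let $\Theta'=\{\theta:u_i(\theta)\le1-\alpha\kappa\}$. Every $\theta\in\Theta'$ has $A_\theta(\mathbf p)\ne p_i$ at some profile. By continuity and compactness, these profiles can be taken from a finite set $P$.

Let $\mu$ be the environment calibrated for $i$ whose profile is $(q,\mathbf p_{-i})$ with probability $1-\kappa$ and uniform on $P$ otherwise. Let $\mu'$ refine the first component by our ladder. Write $I(\mu)$ and $I(\mu')$ for $\mathbb E\sum_t\pi_{i,t}$ under i.i.d. draws from each.

Under $\mu$, the expected excess loss $e(\theta)$ of option $\theta$ over expert $i$ is continuous and nonnegative. It is positive on $\Theta'$, and hence at least some $e_0>0$ there. Thus $1-u_i(\theta)\le\alpha\kappa+e(\theta)/e_0$ for every $\theta$. Since $\theta_t$ is independent of the draw in round $t$, we have $\sum_t\mathbb Ee(\theta_t)\le R_i$. Lemma 3.1 now gives
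$$T-I(\mu')\le T-I(\mu)\le\alpha\kappa T+R_i/e_0.$$
Under $\mu'$, the rule $A$ beats expert $i$ by at least $8\kappa(1-\kappa)-\kappa\ge6\kappa$ per round. By (4),
$$R(A)\ge5\kappa T-\frac{T-I(\mu')}\alpha\ge4\kappa T-\frac{R_i}{\alpha e_0}.\qquad∎$$

Exactness is not the source of this impossibility. In the spirit of [6], call an algorithm *$\gamma$-IC* if an expert who maximizes his total influence always has an optimal report within $\gamma$ of his belief. Appendix A gives the formal definition and proves the following.

**Theorem 3.2.** *There is $\gamma>0$, independent of $T$, such that Theorem 3.1 holds for all $\gamma$-IC algorithms, with $c/2$ in place of $c$.*

## 4 Aligned Medians

From now on, the menu consists of $M<\infty$ generalized medians, including the experts. We begin with menus on which no expert has a motive for sabotage.

**Definition 4.1.** A menu is *aligned* if, whenever the rule of an option $\theta\ne i$ depends on $p_i$, we have $u_i(\theta)=\max_{\theta'\ne i}u_i(\theta')$.

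The experts together with any one generalized median form an aligned menu, whatever its shares. A committee menu is aligned exactly when any two overlapping committees with more than one member have the same size.

Our first algorithm, Median Lottery (ML), applies exponential weights to one lottery result per round. It slightly discounts the losses of the aggregates, which makes incentive compatibility exact.

> **Algorithm 1: ML, with parameter $\eta\in(0,1]$.**
>
> Start with $w_\theta=1$ for every option. In round $t$:
> 1. Choose option $\theta$ with probability $y_{\theta,t}\propto w_\theta$.
> 2. After the outcome, set $\ell'_{\theta,t}=\ell_{\theta,t}$ if $\theta\in[K]$, and $\ell'_{\theta,t}=(1-\eta^2/2)\ell_{\theta,t}$ otherwise.
> 3. Draw a uniformly random option $\theta$. Multiply $w_\theta$ by $e^{-\eta}$ with probability $\ell'_{\theta,t}$, and by $e^\eta$ otherwise.

**Theorem 4.1.** *On an aligned menu, ML is strictly IC. With $\eta=\min\{1,\sqrt{M\ln M/(2T)}\}$, its regret satisfies $R\le\sqrt{2MT\ln M}$.*

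*Proof.* Suppose $i$ misreports in round $s<t^f$, and let $d>0$ and $d_\theta$ be as in Lemma 2.1. The lottery results of different rounds are independent, so condition on those of all other rounds before $t^f$. Let $y$ be the normalized weights they produce, and let $U=\sum_\theta y_\theta u_i(\theta)<1$.

Multiplying $w_\theta$ by $e^v$ changes $i$'s influence to
$$u_i(\theta)-\frac{u_i(\theta)-U}{1+y_\theta(e^v-1)}.$$
The difference between its values at $v=\eta$ and $v=-\eta$ is $2\sinh(\eta)\,z_\theta y_\theta(u_i(\theta)-U)$, where
$$z_\theta=\frac1{1+2y_\theta(1-y_\theta)(\cosh\eta-1)}\in(1-\eta^2/2,\,1].$$
Other experts $j$ have $d_j=0$. The misreport therefore lowers $i$'s expected influence by $2\sinh(\eta)/M$ times
$$d\,z_iy_i(1-U)+(1-\eta^2/2)\sum_{\theta\ne i}d_\theta z_\theta y_\theta\big(u_i(\theta)-U\big).\tag{5}$$

Let $\bar u=\max_{\theta\ne i}u_i(\theta)$. If $U\le\bar u$, every term of the sum is nonnegative, because $d_\theta\ne0$ implies $u_i(\theta)=\bar u$. If $U>\bar u$, the sum is at least $d\sum_{\theta\ne i}y_\theta(u_i(\theta)-U)=-d\,y_i(1-U)$. In both cases (5) is positive.

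For the regret, let $W=\sum_\theta w_\theta$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the conditional expected increase of $\ln W$ in round $t$ is at most
$$\frac\eta M\Big(1-2\sum_\theta y_{\theta,t}\ell'_{\theta,t}+\eta\Big).$$
Initially $\ln W=\ln M$. At the end, $\mathbb E\ln W\ge\frac\eta M\sum_t(1-2\ell'_{\theta,t})$ for each $\theta$. So the regret for the losses $\ell'$ is at most $M\ln M/(2\eta)+\eta T/2$. Returning to $\ell$ adds at most $\eta^2T/2\le\eta T/2$. Substituting $\eta$ gives the bound, which is trivial when $\eta=1$. ∎

## 5 General Medians

Suppose expert 1 belongs to a committee of three and a committee of five. In some rounds his report determines the larger committee's median but not the smaller one's. By lying in those rounds, he can steer the learner toward the option that gives him $1/3$ rather than $1/5$. We show how to deter this, and then that the cost of our deterrent is necessary.

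### 5.1 The Upper Bound

Median Lottery with Seniority (MLS) learns slowly over the whole menu. It also awards occasional *claims* to accurate experts, and the holder of the oldest unrefuted claim receives all the influence. An expert who plans to be truthful does not expect to be refuted, so a lower chance of a claim costs him as much as sabotage could gain. Seniority ensures that later claims cannot displace his.

Set
$$\Lambda=\ln(KMT^4),\qquad Z=3K^2M\Lambda,\qquad \rho=\min\{Z^{-1},\ (\ln M/T)^{2/3}Z^{-1/3}\},$$
$$\zeta=3M\rho,\qquad\nu=\frac1{3KM},\qquad h(m)=2\sqrt{\nu m\Lambda}+\Lambda.$$

> **Algorithm 2: MLS.**
>
> *Tickets.* After round $t$, draw exactly one ticket:
> * $\mathrm{claim}(j)$ with probability $\rho(1-\ell_{j,t})$, for $j\in[K]$;
> * $\mathrm{demerit}(\theta)$ with probability $\ell_{\theta,t}/(3M)$, for $\theta\in\Theta$;
> * $\mathrm{duel}(j,\theta,\sigma)$ with probability $\frac\nu2(1+\sigma(\ell_{j,t}-\ell_{\theta,t}))$, for $j\in[K]$, $\theta\in\Theta$, $\sigma=\pm1$;
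> * a blank with the remaining probability.
>
> *Refutation.* Let $X_{j,\theta,t}=\sigma$ if ticket $t$ is $\mathrm{duel}(j,\theta,\sigma)$, and $0$ otherwise. An interval $I$ *refutes* $j$ if $\sum_{t\in I}X_{j,\theta,t}>h(|I|)$ for some $\theta$. A claim issued to $j$ in round $s$ is *alive* in round $t>s$ if no interval within $\{s+1,\dots,t-1\}$ refutes $j$.
>
> *Choice in round $t$.*
> 1. With probability $1-1/T$, follow the holder of the oldest live claim. If there is none, choose $\theta$ with probability $y_{\theta,t}\propto(1-\zeta)^{N_{\theta,t}}$, where $N_{\theta,t}$ counts its earlier demerits.
> 2. Otherwise, draw $s$ uniformly from $[T]$. If $s<t$, follow expert $j$ with probability $\frac1K(1-\ell_{j,s}+\frac1K\sum_{k\in[K]}\ell_{k,s})$. If $s\ge t$, follow a uniformly random expert.

Each of the first three ticket types has total probability at most $1/3$, and $\zeta\le1/4$. The algorithm is therefore well defined.

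**Theorem 5.1.** *On every finite menu of generalized medians, with arbitrary shares, MLS is strictly IC and*
$$R\le14\,T^{2/3}\big(3K^2M\Lambda\ln M\big)^{1/3}+2.$$

We use a standard tail bound, proved in Appendix B.

**Lemma 5.1.** *Let $X_1,\dots,X_m\in[-1,1]$ be independent, with $\mathbb EX_t^2=\nu$. Each of the two events $\pm\sum_t(X_t-\mathbb EX_t)>h(m)$ has probability at most $e^{-\Lambda}$.*

*Proof of Theorem 5.1.* We begin with incentives. Suppose $i$ misreports in round $s<t^f$ and is truthful afterwards. Let $d>0$ and $d_\theta$ be as in Lemma 2.1, so that $d_i=d$ and $d_j=0$ for other experts $j$.

Tickets are independent across rounds, so condition on all of them except ticket $s$. Let $U(\tau)$ be $i$'s expected share from step 1 in round $t^f$ when ticket $s$ is $\tau$. The misreport changes the expectation of $U$ by
$$\begin{aligned}
&-\rho d\,\big[U(\mathrm{claim}(i))-U(\mathrm{blank})\big]\\
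&+\frac1{3M}\sum_\theta d_\theta\big[U(\mathrm{demerit}(\theta))-U(\mathrm{blank})\big]\\
&+\frac\nu2\sum_{j,\theta}(d_j-d_\theta)\big[U(\mathrm{duel}(j,\theta,1))-U(\mathrm{duel}(j,\theta,-1))\big].
\end{aligned}\tag{6}$$

*Duels.* Changing $\sigma$ from $-1$ to $1$ can only remove live claims of $j$. If $j=i$, this cannot raise $U$, and $d_j-d_\theta\ge0$. If $j\ne i$, it cannot lower $U$, and $d_j-d_\theta\le0$. So the third line of (6) is nonpositive.

*Demerits.* Let $E$ be the event that, with a blank in round $s$, no claim is alive in round $t^f$. Let $y$ be the corresponding distribution over options. Put $D_\theta=1-u_i(\theta)$ and $D=\sum_\theta y_\theta D_\theta$. Outside $E$, a demerit has no effect. On $E$, we have $U(\mathrm{blank})=1-D$, and a demerit for $\theta$ replaces $D$ by
$$\frac{D-\zeta y_\theta D_\theta}{1-\zeta y_\theta}\ge D-\zeta y_\theta D_\theta.$$
Since $0\le d_\theta\le d$, the second line of (6) is at most $\rho dD\,\mathbf 1_E$.

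*Claims.* An additional claim for $i$ never lowers $U$. Let $G$ be the event that no interval within $\{s+1,\dots,t^f-1\}$ refutes $i$. On $E\cap G$, the claim raises $U$ from $1-D$ to $1$. So the first line of (6) is at most $-\rho dD\,\mathbf 1_{E\cap G}$.

It follows that (6) is at most $\rho d\,\mathbf 1_{G^c}$. After round $s$, the expert is truthful and outcomes follow his beliefs, so properness gives $\mathbb EX_{i,\theta,t}\le0$. By Lemma 5.1, $\Pr[G^c]\le MT^2e^{-\Lambda}=1/(KT^2)$.

His gain from step 1 is thus at most $\rho d/(KT^2)$. His loss from step 2 is $(1-1/K)d/(KT^2)$, which is strictly larger. This proves strict incentive compatibility.

We turn to regret, and fix the reports and outcomes. Let $W_t=\sum_\theta(1-\zeta)^{N_{\theta,t}}$. In round $t$, the conditional expected change of $\ln W_t$ is at most $-\rho\sum_\theta y_{\theta,t}\ell_{\theta,t}$. Since $\ln(1-\zeta)\ge-\zeta-\zeta^2$, we also have $\mathbb E\ln W_{T+1}\ge-\rho(1+\zeta)\sum_t\ell_{\theta,t}$ for each $\theta$. Always drawing from $y_t$ would therefore give regret at most
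$$\frac{\ln M}\rho+\zeta T.\tag{7}$$

It remains to bound the extra loss from honoring claims. Given the tickets, couple options $\hat\theta_t\sim y_t$ so that $\hat\theta_{t+1}\ne\hat\theta_t$ with probability equal to the total variation distance between $y_t$ and $y_{t+1}$. A demerit for $\theta$ makes this distance at most $\zeta y_{\theta,t}$. So the expected number of changes is at most $\rho T$.

The rounds in which a given claim is the oldest alive form an interval. Cut these intervals wherever $\hat\theta_t$ changes, and let $Q$ be the number of pieces. At most $K\rho T$ claims are issued in expectation, so $\mathbb EQ\le2K\rho T$.

By Lemma 5.1, except with probability $KMT^2e^{-\Lambda}=T^{-2}$, all $j$, $\theta$, and intervals $I$ satisfy
$$\nu\sum_{t\in I}(\ell_{j,t}-\ell_{\theta,t})\le\sum_{t\in I}X_{j,\theta,t}+h(|I|).$$
Assume this holds. In a piece of length $m$, the first $m-1$ rounds do not refute the claim's holder. His loss on the piece thus exceeds that of $\hat\theta_t$ by at most
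$$2h(m)/\nu+1\le4\sqrt{m\Lambda/\nu}+3\Lambda/\nu.$$
By Cauchy–Schwarz, the total over all pieces is at most $4\sqrt{QT\Lambda/\nu}+3Q\Lambda/\nu$.

Now $K\Lambda/\nu=Z$ and $Z\rho\le1$. By Jensen's inequality, the expected extra loss, including the exceptional event, is at most $12T\sqrt{Z\rho}+1$. Step 2 adds at most $1$, and $\zeta\le\sqrt{Z\rho}$. Together with (7),
$$R\le\frac{\ln M}\rho+13T\sqrt{Z\rho}+2.$$
If $\rho=(\ln M/T)^{2/3}Z^{-1/3}$, this is the stated bound. Otherwise the stated bound exceeds $T$. ∎

Theorems 3.1 and 5.1 together give a characterization.

**Corollary 5.1.** *A finite faithful menu of nondecreasing rules admits IC algorithms with $R=o(T)$ if and only if all its rules are generalized medians.*

Theorem 5.1 also gives a way to learn pooling weights truthfully. Keep the shares $u(\theta)=\theta$ of linear pooling, but predict the weighted median $\min\{x:\sum_{i:p_i\le x}\theta_i\ge\frac12\}$. This equals the minimum of $\max_{i\in S}p_i$ over sets $S$ of weight at least $\frac12$. It is therefore a generalized median, and only finitely many distinct rules arise. Run MLS with one weight vector for each rule, using the vertices for the experts. For fixed $K$, the regret against the best weights in hindsight is $\tilde O(T^{2/3})$.

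### 5.2 The Lower Bound

**Theorem 5.2.** *Fix a committee menu. If it is aligned, the optimal regret of IC algorithms is $\Theta(\sqrt T)$. Otherwise it is $\Omega(T^{2/3})$ and $O(T^{2/3}\ln^{1/3}T)$. The constants depend only on the menu and the loss.*

We first isolate one conflict between two committees. The proof of this combinatorial step is in Appendix B.

**Lemma 5.2.** *A committee menu that is not aligned has an expert $i$ and committees $S,S'\ni i$, with $3\le|S|<|S'|$, for which the following holds. Let $\mathcal Y$ consist of the sets $Y\subseteq[K]\setminus\{i\}$ that contain a majority of neither $S$ nor $S'$.*

*(a) For every committee on the menu other than $\{i\}$, $S$, and $S'$, some $Y\in\mathcal Y$ contains a majority of it.*

*(b) There are $Y_S,Y_{S'}\in\mathcal Y$ such that $Y_S\cup\{i\}$ contains a majority of $S$ but not of $S'$, and $Y_{S'}\cup\{i\}$ contains a majority of $S'$ but not of $S$.*

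*Proof of Theorem 5.2.* The upper bounds are Theorems 4.1 and 5.1.

The $\Omega(\sqrt T)$ bound is the usual one [3]. Let expert 1 report $1$ and everyone else report $0$. Draw outcomes from $\mathrm{Bern}(\xi)$, where $\ell(0\mid\xi)=\ell(1\mid\xi)$. All committees have the same expected loss, and the better of experts 1 and 2 in hindsight beats it by $\Omega(\sqrt T)$.

Now suppose the menu is not aligned, and apply Lemma 5.2. Define the positive constants
$$g_0=\ell(1\mid\tfrac12)-\ell(\tfrac12\mid\tfrac12),\quad g_1=\ell(\tfrac12,1)-\ell(1,1),\quad g=\frac{\min\{g_0,g_1\}}{|\mathcal Y|},\quad\Delta=\frac1{|S|}-\frac1{|S'|}.$$
Set $\delta=\frac\Delta6(g/T)^{1/3}$ and $H=\lceil3\delta T/(\Delta g)\rceil$. Take $T$ large enough that $H\le\min\{T,\,4\delta T/(\Delta g)\}$.

We use four environments. In each, $Y$ is uniform on $\mathcal Y$, the members of $Y$ report $1$, and the remaining experts other than $i$ report $\frac12$.

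* In $\mu_{\rm cal}$, expert $i$ reports $\frac12$ and the outcome is an independent fair coin.
* In $\mu_{\rm sab}$, the only change is that $i$ reports $1$ when $Y=Y_{S'}$.
* The environment $\mu_0$ refines $\mu_{\rm cal}$ on the event $Y=Y_S$, using a ladder from $\frac12$ to $1$ of mesh at most $\delta g_1/4$.
* The environment $\mu_\delta$ is $\mu_0$ with the ladder tilted. Its outcome is $\mathrm{Bern}(\frac12-\delta)$, and the law of $p_i$ given the outcome is unchanged.

The *excess* of an option is its expected loss minus that of the constant forecast $\frac12$.

*Excess under $\mu_{\rm sab}$.* The outcome is independent of the reports, and every committee predicts $\frac12$ or $1$. Committee $S$ always predicts $\frac12$. By Lemma 5.2, every other option predicts $1$ for some $Y$. So $S$ has excess $0$, and all other options have excess at least $g$.

*Excess under $\mu_\delta$.* On the ladder, let $B=\ell(p_i,r)-\ell(\frac12,r)$. Then $B=-g_1$ when $r=1$. Before tilting, (3) gives $\mathbb EB=-\epsilon$ with $0\le\epsilon\le\delta g_1/2$, so $\mathbb E[B\mid r=0]=g_1-2\epsilon$. After tilting,
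$$\mathbb EB=2\delta g_1-(1+2\delta)\epsilon\in[\delta g_1,\,2\delta g_1].$$

For each $Y$, a committee predicts the constant $\frac12$, the ladder report $p_i$, or the constant $1$. The last case has conditional excess at least $g_0$, by (1). Committee $S'$ always predicts $\frac12$. The options $S$ and $\{i\}$ predict $p_i$ on $Y_S$ and $\frac12$ elsewhere. Every other option predicts $1$ for some $Y$. Hence $S'$ has excess $0$, all other options have excess at least $\delta g$, and $S$ has excess at most $2\delta$.

*A window of low influence.* Suppose an IC algorithm has $R\le\Delta g\delta T/8$. Under i.i.d. draws from $\mu_\delta$,
$$\sum_t\Pr[\theta_t\ne S']\le\frac R{\delta g}\le\frac{\Delta T}8.$$
Disjoint windows of length $H$ cover at least $T/2$ rounds. In one such window $J$, the average of $\Pr[\theta_t\ne S']$ is at most $\Delta/4$.

Let $v(\mu)$ be $i$'s expected average influence over $J$ when the rounds in $J$ are drawn from $\mu$ and all other rounds from $\mu_\delta$. Then $v(\mu_\delta)\le1/|S'|+\Delta/4$.

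We have $\mathrm{KL}(\mu_\delta\|\mu_0)\le4\delta^2$, so Pinsker's inequality gives
$$v(\mu_0)-v(\mu_\delta)\le\delta\sqrt{2H}\le\Delta\sqrt{8/216}\le\Delta/4.$$
Lemma 3.1 gives $v(\mu_{\rm cal})\le v(\mu_0)$. Definition 2.1, applied conditionally on the earlier history and on the sets $Y$, gives $v(\mu_{\rm sab})\le v(\mu_{\rm cal})$. Altogether,
$$v(\mu_{\rm sab})\le\frac1{|S|}-\frac\Delta2.$$

*The resulting regret.* Draw the window from $\mu_{\rm sab}$. Choosing $S$ gives $i$ the share $1/|S|$, so the average of $\Pr[\theta_t\ne S]$ over $J$ is at least $|S|\Delta/2\ge\Delta$. The expected regret against $S$ is thus at least $\Delta gH\ge3\delta T$ inside the window. Outside the window it is at least $-2\delta T$.

This gives $R\ge\delta T$, contradicting our supposition. Hence $R>\Delta g\delta T/8=\Omega(T^{2/3})$. ∎

## 6 Conclusion and Open Questions

When forward-looking experts compete for influence, a truthful learner can keep up with their median but not with their mean. Among median committees, it can learn the best membership with regret $\Theta(\sqrt T)$, while learning the best size costs $\tilde\Theta(T^{2/3})$.

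Our bounds determine the exponent of $T$ for a fixed menu, and they leave the dependence on the menu open. The upper bounds are polynomial in $M$, and the constants in the lower bounds deteriorate as $K$ grows. It would be useful to know the exact per-round cost of competing with the mean of a large crowd. We also do not know where the boundary between $\sqrt T$ and $T^{2/3}$ lies for arbitrary generalized medians and shares.

Finally, Definition 2.1 treats an expert's belief as unaffected by the others' reports. Our lower bounds carry over to the stronger truthfulness requirement of [9, 21], which allows these to be correlated. Our algorithms need not, since being a committee's median member is then informative about the outcome, as in strategic jury voting [15].

## A Supplementary Material for Section 3

Fix an expert $i$ and an environment $\mu$ calibrated for him. Suppose he expects future profiles $(b,\mathbf p_{-i})$ to be drawn independently from $\mu$, and sees each one before reporting. His optimal total influence after a history $\mathcal H$ is given by $V_{T+1}=\sum_t\pi_{i,t}$ and
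$$V_t(\mathcal H)=\mathbb E_{(b,\mathbf p_{-i})\sim\mu}\ \sup_x\ \mathbb E_{r\sim\mathrm{Bern}(b)}V_{t+1}\big(\mathcal H,(x,\mathbf p_{-i}),r\big).$$

**Definition A.1.** An algorithm is *$\gamma$-IC* if, for all $i,\mu,t,\mathcal H,\mathbf p_{-i}$ and all $b\in[0,1]$, the supremum is attained at some $x$ with $|x-b|\le\gamma$.

By backward induction, every IC algorithm is $0$-IC.

*Proof of Theorem 3.2.* The proof of Theorem 3.1 constructs $i,\mu,\mu',c,C$ independently of the algorithm and of $T$. It uses incentive compatibility only through the inequality $I(\mu')\ge I(\mu)$.

Given a $\gamma$-IC algorithm, choose maximizers $\phi_t(\mathcal H,b,\mathbf p_{-i})$ within $\gamma$ of $b$ for this $i$ and $\mu$. Define a second algorithm that simulates the first, replacing each report $b$ of expert $i$ by $\phi_t(\mathcal H,b,\mathbf p_{-i})$, where $\mathcal H$ is the simulated history. It chooses the same options as the simulation.

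Under $\mu$, the sequence $V_t$ along the simulated history is a martingale, so the second algorithm has $I(\mu)=V_1$. By the choice of $\phi_t$, the function
$$F(b,r)=V_{t+1}\big(\mathcal H,(\phi_t(\mathcal H,b,\mathbf p_{-i}),\mathbf p_{-i}),r\big)$$
satisfies $F(b\mid b)\ge F(x\mid b)$ for all $b$ and $x$. By (2), $V_t$ is a submartingale under $\mu'$. Thus $I(\mu')\ge I(\mu)$, and the second algorithm satisfies the conclusion of Theorem 3.1.

Let $\omega(\gamma)$ be the largest change in the loss of $A$ or of any option when $p_i$ moves by at most $\gamma$. By uniform continuity, $\omega(\gamma)\to0$ as $\gamma\to0$. Each regret of the second algorithm exceeds that of the first by at most $2\omega(\gamma)T$. Choosing $\gamma$ with $2(1+C)\omega(\gamma)\le c/2$ completes the proof. ∎

## B Supplementary Material for Section 5

### B.1 Proof of Lemma 5.1

For $\lambda\in[0,1]$, we have $\mathbb Ee^{\pm\lambda X_t}\le\exp(\pm\lambda\mathbb EX_t+\lambda^2\nu)$. Each event therefore has probability at most $\exp(-\lambda h(m)+\lambda^2\nu m)$. If $\nu m\ge\Lambda$, take $\lambda=\sqrt{\Lambda/(\nu m)}$. Otherwise take $\lambda=1$ and use $\nu m\le\sqrt{\nu m\Lambda}$. ∎

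### B.2 Proof of Lemma 5.2

Since the menu is not aligned, it has overlapping committees with $3\le|S|<|S'|$. Choose a pair with $S\subset S'$ if one exists, and fix $i\in S\cap S'$.

For (b), let $Y_S$ be any half of $S\setminus\{i\}$. It has $(|S|-1)/2<(|S'|-1)/2$ members, as required. Let $Y_{S'}$ be a half of $S'\setminus\{i\}$ with as few members of $S$ as possible. The number of such members is at most
$$\max\Big\{0,\ \frac{|S'|-1}2-(|S'|-|S|)\Big\}<\frac{|S|-1}2,$$
again as required.

For (a), consider the groups
$$G_0=(S\cap S')\setminus\{i\},\qquad G_1=S\setminus S',\qquad G_2=S'\setminus S.$$
Their sizes have the same parity, and $G_2\ne\emptyset$. Call an assignment of signs to $[K]\setminus\{i\}$ *balanced* if its sums on the three groups are $(k,-k,-k)$ for some $k$. Balanced assignments exist with $k=0$ if the sizes are even, and with $k=1$ if they are odd. Both sign classes of a balanced assignment belong to $\mathcal Y$.

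Let $C$ be a committee on the menu of which no $Y\in\mathcal Y$ contains a majority. Each sign class contains at most $(|C|-1)/2$ members of $C$. Hence $i\in C$, and every balanced assignment sums to zero on $C\setminus\{i\}$.

Flipping a sign outside $S\cup S'$ preserves balance, so $C\subseteq S\cup S'$. Any two members of one group have opposite signs in some balanced assignment, and swapping their signs shows that $C$ contains both or neither. So $C\setminus\{i\}$ is a union of groups. There are three cases.

* If all three groups are nonempty, there is a balanced assignment with $k\in\{1,2\}$. Summing it over $C\setminus\{i\}$ forces $C\in\{\{i\},S,S'\}$.
* If $G_0=\emptyset$, the only further candidate is $S\cup S'$. It is not on the menu, because $S\not\subset S'$ and we would otherwise have chosen a nested pair.
* If $G_1=\emptyset$, the only further candidate is $\{i\}\cup G_2$. Any $|G_2|/2+1$ members of $G_2$ form a majority of it. They also form a set in $\mathcal Y$, because $|G_0|\ge2$. This excludes the candidate.

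In every case $C\in\{\{i\},S,S'\}$. ∎
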